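\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Var}{Var}

\title{Does SGD Keep the Simplest Features?\\ Minibatch Noise Reverses Feature Suppression\\ in Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
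When the embedding in contrastive learning (CL) is too small to hold every feature that survives augmentation, some features are suppressed, and the loss does not determine which. The prevailing explanation is simplicity bias: (S)GD is taken to find the minimum norm minimizer, which keeps the features of largest variance. We determine what minibatch SGD keeps in the long run for linear encoders, and the answer is different. For the spectral contrastive loss with elliptically distributed features and no weight decay, SGD moves to the \emph{maximum} norm minimizer and keeps the features of \emph{smallest} variance, even if it starts at the minimum norm minimizer. With weight decay $\lambda$, step size $\eta$ and batch size $B$, it keeps the features whose variances are closest, on a logarithmic scale, to an explicit multiple of $\sqrt{\lambda B/\eta}$. These results hold for a constant step size and come with convergence rates. Under a condition on the spectrum, the reversal extends to binary and sparse features, including instances of the model for which the simplicity explanation was proposed. For InfoNCE with cosine similarity and Gaussian features, we prove in the limit of small steps and large batches that SGD keeps a band of features of similar variance. The possible bands do not depend on the temperature or on the strength of weight decay, and they can all exclude the strongest feature.
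\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to agree on two views of an example and to separate different examples \citep{chen20}. If many features are shared by the two views, a few of them may suffice for this task. The others can then be lost, including those needed downstream. This is known as \emph{feature suppression} \citep{chen21,robinson21}.

\citet{xue23} gave a theory of which features are lost. For a linear encoder with a small embedding, they showed that the global minimizers of the loss disagree about the features they keep, and that the minimum norm minimizer keeps those of largest variance. They proposed that the simplicity bias of (S)GD is therefore responsible for feature suppression. Their theorems on suppression concern minimizers. Whether SGD selects the minimum norm one was left open.

We analyze the algorithm itself. SGD reaches the set of minimizers quickly, but it does not stop there. Each minibatch has a slightly wrong embedding covariance, and the repeated corrections shrink the weights on strong features faster than the weights on weak ones. Over many steps this replaces the learned features while the loss stays nearly minimal. Table~\ref{tab} lists our results.

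\begin{table}[t]
\centering
\caption{Features kept by a linear encoder with $p$ outputs. The first row is due to \citet{xue23}.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Loss & Selection rule & Features kept & Result\\
\midrule
Spectral & minimum norm & the $p$ strongest & \\
Spectral & SGD & the $p$ weakest & Thms.~\ref{thm:score}, \ref{thm:general}\\
Spectral & SGD, weight decay & a band set by $\lambda B/\eta$ & Thm.~\ref{thm:score}, Cor.~\ref{cor:band}\\
InfoNCE & SGD, weight decay & a self-centered band & Thm.~\ref{thm:nce}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{A Selection Law for SGD.} For the spectral loss and elliptical data, each feature has an explicit score with three terms: one for augmentation, one for weight decay and one for minibatch noise. We prove that SGD keeps the $p$ features of lowest score, from almost every initialization and from every solution that uses other features. The minimum norm prediction is correct only above a sharp threshold on $\lambda B/\eta$.

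\textbf{The Reversal for Binary and Sparse Features.} We give explicit conditions under which SGD selects the maximum norm minimizer without any rotational symmetry of the data. In instances of the model of Xue et al.\ where the minimum norm minimizer suppresses the class feature, SGD provably learns it.

\textbf{Normalization Changes the Rule.} With cosine similarity, the norm of the weights adjusts until weight decay and noise balance. We show that SGD then prefers features whose variances are close to one another. For a spectrum $\sigma_k=1/k$ and at least five outputs, it discards the strongest feature.

\section{Related Work}

\textbf{Feature Selection in CL.} Feature suppression was documented by \citet{chen21} and \citet{robinson21}, and attributed to simplicity bias by \citet{xue23}. \citet{simon23} found that gradient flow on a related linear model, started from small weights, learns the top eigenvectors one at a time. Neither of these two theories includes minibatch noise. Our results concern a later stage of training, in which noise can undo the initial choice.

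\textbf{SGD near a Manifold of Minimizers.} Label noise makes SGD reduce sharpness \citep{blanc20}, and \citet{damian21} prove convergence to approximate stationary points of the regularized loss. Building on \citet{katzenberger91}, \citet{li22} derive a limiting diffusion for general noise as $\eta\to0$, and \citet{liyu22} treat normalization with weight decay. We take from this work the idea of following the limit of gradient flow started at the current iterate. For Gaussian features, the drift we find is their sharpness reduction. The limiting equations alone do not say which features survive. We compute the drift for contrastive losses and determine where it leads. For the spectral loss we also prove that the discrete algorithm gets there at a fixed step size, including from unstable equilibria.

\textbf{Noise and Learned Representations.} \citet{ziyin25} and \citet{arditi26} predict the solutions preferred by SGD by minimizing an entropic loss, which adds the mean squared minibatch gradient to the objective. For elliptical data our potential agrees with that prediction to leading order in $1/B$. \citet{pashakhanloo23} study noise-induced rotation of a representation, and \citet{ghosh23} show that batch size changes the feature learned by a one-neuron autoencoder. To our knowledge, neither the reversal of feature suppression nor the two band laws below has been shown before.

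\section{Problem Formulation}

\subsection{Data Distribution}

There are $K$ features, with variances $\sigma_1>\dots>\sigma_K>0$. Put $\Sigma=\diag(\sigma_k)$. The feature vector of an example is $\Sigma^{1/2}z$.

\begin{assumption}\label{ass}
The law of $z\in\R^K$ is invariant under changing the sign of any coordinate, and all its moments are finite. For every $k$, $\E z_k^2=1$ and $\E z_k^2z_K^2>0$.
\end{assumption}

The last condition says that the weakest feature can occur together with each other feature. Gaussian features and independent random bits satisfy the assumption. Section~\ref{sec:general} treats the sparse model of Xue et al.

\subsection{Data Augmentation}

The two views of an example are
\[
x=\big(\Sigma^{1/2}(z+\zeta),\ \xi\big),\qquad x^+=\big(\Sigma^{1/2}(z+\zeta^+),\ \xi^+\big).
\]
The nuisance vectors $\xi,\xi^+$ have a common centered law with finite moments and covariance $\Gamma\succ0$. They may be absent. The perturbations $\zeta,\zeta^+$ have law $\mathcal N(0,\diag(\alpha_k))$, and the five vectors are independent. Thus $\alpha_k\ge0$ measures how much augmentation disturbs feature $k$. The basic case is $\alpha=0$, in which every feature is preserved.

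\subsection{Linear Model and Loss Function}

The encoder is $f(x)=\Theta x\in\R^p$, where $2\le p<K$. Write $\Theta=[W,W^\circ]$, with $W^\circ$ acting on the nuisance. The column $w_k$ of $W$ is the weight on feature $k$. We also use $U=W\Sigma^{1/2}$ and its columns $u_k$. Matrix norms $|\cdot|$ are Frobenius norms.

The spectral contrastive loss \citep{haochen21} on $B$ independent examples is
\begin{equation}\label{eq:loss}
\hat L(\Theta)=-\frac2B\sum_a f(x_a)^\top f(x_a^+)+\frac1{B(B-1)}\sum_{a\ne a'}\big(f(x_a)^\top f(x_{a'}^+)\big)^2 .
\end{equation}
Let $\ell=\E\hat L+p$, evaluated at $\alpha=0$. Its global minimizers form the manifold
\[
\M=\{\Theta:\ W\Sigma W^\top=I,\ W^\circ=0\}.
\]
For a set $S$ of $p$ features, let $\M_S=\{\Theta\in\M: w_k=0\text{ for }k\notin S\}$. An encoder in $\M_S$ outputs an orthogonal transformation of the standardized features in $S$ and suppresses all others. On $\M$ we have $|W|^2=\sum_k|u_k|^2/\sigma_k$, where the numbers $|u_k|^2\in[0,1]$ sum to $p$. So the minimum norm minimizers keep the $p$ strongest features, and the maximum norm minimizers keep the $p$ weakest.

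The \emph{basin} is the set of points from which gradient flow on $\ell$ converges to $\M$. It contains $\M$ and almost every other point (Lemma~\ref{lem:basin}).

\subsection{Training}

SGD draws a fresh batch at each step:
\[
\Theta_{t+1}=\Theta_t-\eta\big(\nabla\hat L_t(\Theta_t)+\lambda\Theta_t\big).
\]
Weight decay and augmentation compete with minibatch noise when they are of order $\eta/B$. We therefore write $\lambda=\bar\lambda\eta/B$ and $\alpha_k=\bar\alpha_k\eta/B$, with $\bar\lambda,\bar\alpha_k\ge0$ fixed. Constants may depend on these numbers, on $p$ and on the data distribution, but never on $\eta$ or $B$.

\begin{definition}[Selection]\label{def:select}
Let $\err_S(\Theta)=\min\{1,\dist(\Theta,\M_S)^2\}$. SGD \emph{selects} $S$ if, for every $\Theta_0$ in the basin and every $m\ge1$, there are $c,C,\eta_0,B_0>0$ such that
\[
\E\err_S(\Theta_T)\le C\Big(\frac1{\sqrt B}+e^{-c\eta^2T/B^2}\Big),\qquad
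\frac1T\sum_{t<T}\E\err_S(\Theta_t)\le C\Big(\frac1B+\frac{B^2}{\eta^2T}\Big)
\]
for all $\eta\le\eta_0$, $B\ge B_0$ and $1\le T\le(B/\eta)^m$.
\end{definition}

No relation between $\eta$ and $B$ is required. The initial point may be any minimizer, including the one of minimum norm.

\section{Minibatch Noise Reverses Feature Suppression}

\subsection{Which Features Does SGD Keep?}

\begin{theorem}[Selection law]\label{thm:score}
Suppose that $z$ is spherically symmetric. Let $d=(p+2)\E z_1^2z_2^2-1$, so that $d=p+1$ for Gaussian features. Define
\[
s_k=4\alpha_k+\frac{\lambda}{\sigma_k}+\frac{8d\,\eta}{B}\,\sigma_k .
\]
If these scores are distinct, SGD selects the $p$ features of lowest score.
\end{theorem}

The proof is in Appendices~\ref{app:drift} and~\ref{app:proof}. The first term favors features that survive augmentation. The second is the simplicity bias. The third comes from minibatch noise and has the opposite dependence on the variance, since $d>0$.

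For intuition, take one output and $\lambda=\alpha=0$. To leading order in $1/B$, a step multiplies $w_k$ by $1-\eta\sigma_kA_t$, where $A_t$ is four times the error in the batch variance of the embedding. Hence $\sigma_k^{-1}\log|w_k|$ changes by about
\[
-\eta A_t-\tfrac12\eta^2\sigma_kA_t^2 .
\]
The first term is the same for all features. The second penalizes strong features at every step. With several outputs the $A_t$ are matrices that do not commute, and Lemma~\ref{lem:second} replaces this calculation.

\begin{corollary}[SGD keeps a band]\label{cor:band}
In Theorem~\ref{thm:score}, let $\alpha=0$ and $\sigma_*^2=\lambda B/(8d\eta)$. Then SGD selects $\{j+1,\dots,j+p\}$ exactly when
\[
\sigma_{j+1}\sigma_{j+p+1}<\sigma_*^2<\sigma_j\sigma_{j+p},
\]
where an inequality with an index outside $\{1,\dots,K\}$ is omitted. In particular, it selects the minimum norm minimizer exactly when $\lambda B/\eta>8d\sigma_1\sigma_{p+1}$. Without weight decay it selects the maximum norm minimizer.
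\end{corollary}

Indeed, for $i<k$ we have $s_i<s_k$ if and only if $\sigma_i\sigma_k<\sigma_*^2$. For $\lambda>0$ the score is proportional to $\cosh\log(\sigma_k/\sigma_*)$, so a feature can be suppressed for being too weak or for being too strong. Every band of $p$ consecutive features occurs for some value of $\lambda B/\eta$.

\textbf{A Larger Embedding Can Lose Features.} The center $\sigma_*$ depends on $p$. Take Gaussian features with $K\ge5$ and $1/4<\sigma_k^2<1/3$ for all $k$, and let $\lambda B/\eta=8$. With two outputs SGD keeps the two strongest features. With three outputs it keeps the three weakest, and loses both of the former.

\subsection{The Reversal for Binary and Sparse Features}\label{sec:general}

For $U$ with orthonormal rows, define
\[
D(U)=\E\big(Uzz^\top U^\top-I\big)^2 .
\]
This matrix is positive definite. If $D(U)v=0$ with $v\neq0$, then $Uz$ is almost surely parallel to $v$, which is impossible for $p\ge2$. By compactness there are $0<d_-\le d_+$ with $d_-I\preceq D(U)\preceq d_+I$ for all $U$. Let $\chi=\sigma_1/\sigma_K$.

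\begin{theorem}[SGD selects the maximum norm minimizer]\label{thm:general}
Let $\lambda=\alpha=0$. Suppose that either
\begin{enumerate}
\item[(i)] $\chi<1+2d_-/d_+$, or
\item[(ii)] the $z_k$ are independent, $|\E z_k^4-3|\le\kappa$ for all $k$, and $p+1>\kappa(1+\chi)$.
\end{enumerate}
Then SGD selects the $p$ weakest features.
\end{theorem}

The proof shows that the drift along $\M$ increases the norm everywhere outside the sets $\M_S$. A local version needs no condition on $\chi$. For every law in Assumption~\ref{ass} and every spectrum, the minimum norm minimizer repels the drift, and the maximum norm minimizer is the only $\M_S$ that attracts it; see \eqref{eq:beta}.

We now specialize to the model of \citet{xue23}, with zero feature means and no input noise. An example has a class feature $\pm\phi_1$, a subclass feature $\pm\phi_2$, and one irrelevant feature $\pm\phi_k$, with $k$ uniform in $\{3,\dots,K_0\}$. The signs are independent and uniform. The bias of the encoder adds a constant feature. The second moments are
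\begin{equation}\label{eq:xue}
1,\quad\phi_1^2,\quad\phi_2^2,\quad\frac{\phi_3^2}{K_0-2},\ \dots,\ \frac{\phi_{K_0}^2}{K_0-2}.
\end{equation}
We omit the input coordinates that are always zero. Multiplying both views by one random sign leaves \eqref{eq:loss} unchanged and makes the law sign-symmetric. The class feature is present in every example. Theorem~\ref{thm:general} therefore gives the following.

\begin{corollary}[SGD learns the suppressed class feature]\label{cor:xue}
Let $3\le p\le K_0$ and $\lambda=0$. Suppose that the numbers \eqref{eq:xue} are distinct, that $\phi_1^2$ is the smallest, and that (i) holds. The minimum norm minimizer has zero weight on the class feature. SGD, even when started there, selects a set containing the class feature.
\end{corollary}

For example, if $K_0=p=3$ the standardized features are four independent signs. Then $D(U)=4I-2\sum_k|u_k|^2u_ku_k^\top$ lies between $2I$ and $4I$, so $\chi<2$ suffices. The choice $(\phi_1,\phi_2,\phi_3)=(0.8,0.9,1.1)$ qualifies.

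\section{InfoNCE Keeps a Self-Centered Band}\label{sec:nce}

In this section $z$ is Gaussian and both views equal $x=\Sigma^{1/2}z$, so $\Theta=W$. Let $h_a=Wx_a/|Wx_a|$. InfoNCE with cosine similarity and temperature $\tau$ is
\[
\hat L(W)=-\frac1B\sum_a\log\frac{e^{1/\tau}}{\sum_{a'}e^{h_a^\top h_{a'}/\tau}} .
\]
As $B\to\infty$ it converges, up to additive constants, to a loss $\ell$ whose minimizers make $h$ uniform on the sphere \citep{wang20}. We now write $\M=\{W:W\Sigma W^\top=\nu I\text{ for some }\nu>0\}$, and define $\M_S$ and the basin as before. The basin is an open set containing $\M$. At any fixed scale $\nu$, minimum norm again means keeping the strongest features.

\begin{definition}[Self-centered set]
For a set $S$ of $p$ features, let $\sigma_S^2=\sum_{k\in S}\sigma_k\big/\sum_{k\in S}\sigma_k^{-1}$. The set is \emph{self-centered} if
\[
|\log(\sigma_i/\sigma_S)|\le|\log(\sigma_k/\sigma_S)|\qquad\text{for all }i\in S,\ k\notin S .
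\]
\end{definition}

\begin{theorem}[Selection under InfoNCE]\label{thm:nce}
Let $4\le p<K$, $\tau>0$ and $\bar\lambda>0$. For every $W_0$ in the basin and every $\bar t>0$, the iterate $W_{\lfloor\bar tB/\eta^2\rfloor}$ converges in probability to a deterministic point $\bar W(\bar t)\in\M$ as $\eta\to0$ and $B\to\infty$, at any relative rate.

For almost every such $W_0$, the path $\bar W(\bar t)$ converges as $\bar t\to\infty$ to a point of $\M_S$, for a self-centered $S$. Conversely, every $S$ that is self-centered with strict inequalities is the limit for a nonempty open set of $W_0$.
\end{theorem}

The proof is in Appendix~\ref{app:nce}. It shows that, after optimizing the scale $\nu$, the relevant objective is
\[
\Big(\sum_k\sigma_k|u_k|^2\Big)\Big(\sum_k\sigma_k^{-1}|u_k|^2\Big).
\]
This product is small when the features in use have similar variances. It contains neither $\tau$ nor $\bar\lambda$. Thus increasing $\bar\lambda$ restores the minimum norm prediction for the spectral loss, but does not change the possible outcomes for InfoNCE.

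\begin{corollary}[The strongest feature is suppressed]
If $\sigma_k=1/k$ and $5\le p<K$, no self-centered set contains feature $1$.
\end{corollary}

A self-centered set consists of consecutive features, so the only candidate is $S=\{1,\dots,p\}$. It would need $\sigma_1\sigma_{p+1}\le\sigma_S^2$. This reads $p\le2\sum_{k\le p}1/k$, which fails for $p\ge5$.

\section{Discussion}

\textbf{Relation to Simplicity Bias.} Our results do not contradict the theorems of \citet{xue23} about minimum norm minimizers, or their experiments with GD. The drift found here needs on the order of $B/\eta^2$ steps to act. A preference for strong features can thus describe short runs, full-batch training and strong weight decay, while failing for long runs of SGD.

\textbf{Scope.} The encoder is linear, as in their theory, and we do not track how the constants grow with $K$ and $p$. The InfoNCE theorem is asymptotic. For non-elliptical data we do not know whether the global conclusion holds without a condition on the spectrum. We make no claim about deep networks, and we have not run experiments.

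\section{Conclusion}

In linear contrastive learning, the features that survive long training are decided by augmentation, weight decay and minibatch noise together. Noise works against the minimum norm solution and, acting alone, can select its opposite. For the spectral loss, the ratio $\lambda B/\eta$ controls which band of features is kept. With cosine similarity, the possible bands are fixed by the spectrum of the data.

\appendix

\section{Preliminaries}

Write $\eps=1/B$, $\delta=\dist(\Theta,\M)$ and $g=\nabla\hat L+\lambda\Theta$. We use $\|\cdot\|_q$ for the $L^q$ norm over one batch, and identify a $p\times K$ matrix $Y$ with $[Y,0]$. This appendix applies to both losses. That the Hessian of $\ell$ is positive definite normal to $\M$ is checked in Lemmas~\ref{lem:basin} and~\ref{lem:nce}.

\subsection{Two standard facts}

\textbf{(F1)} Suppose that a smooth function has a manifold of minimizers $\M$ and that its Hessian is positive definite on the normal spaces. Then the basin is open, and gradient flow converges exponentially fast, locally uniformly. The map $\Phi$ sending a point to its limit is smooth. On $\M$, its derivative is the orthogonal projection $\Pi$ onto the tangent space \citep{falconer83,li22}.

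Since $\Phi$ is constant on trajectories, $\partial\Phi[\nabla\ell]=0$ and $\Phi$ is a submersion on the whole basin. Near a compact part of $\M$ we have $\ell\asymp|\nabla\ell|^2\asymp\delta^2$.

\textbf{(F2)} For a proper, nonnegative, real analytic function on an analytic Riemannian manifold, every trajectory of gradient flow converges \citep{loj84}. The starting points whose limit has a negative Hessian eigenvalue form a null set (\citealp{lee19}, applied to the time-one map).

\subsection{SGD stays near the minimizers}

Fix $\Theta_0$ in the basin and a compact neighborhood $\mathcal D$ of $\Phi(\Theta_0)$ in $\M$. For the spectral loss take $\mathcal D=\M$. For small $\rho$, the tube $\mathcal T=\{\Theta:\Phi(\Theta)\in\mathcal D,\ \ell(\Theta)\le\rho^2\}$ is compact and lies within $C\rho$ of $\mathcal D$.

\begin{lemma}\label{lem:stay}
Suppose that $\E g=\nabla\ell+o(1)$ as $\eta,\eps\to0$, and that $\|g-\E g\|_q\le C\sqrt\eps$ for some $q\ge2$, both locally uniformly on the basin. There is $t_0=O(1/\eta)$ with the following properties. First, $\Phi(\Theta_{t_0})\to\Phi(\Theta_0)$ in probability. Second, let $t_e$ be the first $t\ge t_0$ with $\Theta_t\notin\mathcal T$. For small $\eta,\eps$, except with probability $C(1+T\eta)(\eta\eps)^{q/2}$, the iterates with $t_0\le t\le\min(t_e,T)$ lie in a fixed compact subset of the basin and satisfy $\ell(\Theta_t)\le\rho^2$.
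\end{lemma}

\begin{proof}
Choose a time $t_1$ in which gradient flow brings $\ell(\Theta_0)$ below $\rho^2/4$ and at least halves $\ell$ on $\mathcal T$. Put $t_0=\lceil t_1/\eta\rceil$, and split time into blocks of $t_0$ steps. Within a block, stop the martingale $\eta\sum(g-\E g)$ when the iterate leaves a compact neighborhood of these trajectories. By Burkholder's inequality its maximum has $L^q$ norm at most $C\sqrt{\eta\eps}$. By the inequalities of Markov and Gronwall, SGD follows gradient flow throughout the block to any fixed accuracy, except with probability $C(\eta\eps)^{q/2}$. The first block gives the first claim. By induction, each later block that starts before $t_e$ starts with $\ell\le\rho^2/2$ and keeps $\ell\le\rho^2$. Take a union bound over the blocks.
\end{proof}

\subsection{The effect of a normal perturbation}

For both losses, when $W^\circ=0$ the gradient is $\nabla\ell=A(W\Sigma W^\top)W\Sigma$. Here $A$ takes symmetric values, vanishes on $\M$, and commutes with orthogonal conjugation. Put $G=W\Sigma^2W^\top$.

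\begin{lemma}\label{lem:second}
Let $W\in\M$, and let $H$ be symmetric with $N=HW\Sigma$ normal to $\M$. Define
\[
\dot Y=-\partial A[GY+YG],\qquad Y(0)=H,\qquad J_W(H)=-\int_0^\infty\dot YY\,dt .
\]
\begin{enumerate}
\item The vector $\frac12\partial^2\Phi[N,N]$ is tangent to $\M$ and equals $-J_W(H)W\Sigma^2+H'W\Sigma$ for some symmetric $H'$.
\item $J_W(H)+J_W(H)^\top=H^2$.
\item Let $H$ be random. Suppose that, in some orthonormal eigenbasis of $G$, its second moments are invariant under conjugation by diagonal sign matrices. Then $\E J_W(H)=\frac12\E H^2$, and this matrix is diagonal in that basis.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $YW\Sigma$ solves the linearized gradient flow from a normal vector, so $Y$ decays exponentially. Run the nonlinear flow from $W+sN$. Along it $A=A(t)=O(|s|e^{-ct})$. Column $k$ of the solution is $P_k(t)w_k$, where $\dot P_k=-\sigma_kA(t)P_k$ and $P_k(0)=I+s\sigma_kH$. Let $Z(t)=sH-\int_0^tA$, which is symmetric. Iterating the identity $P_k=I+\sigma_kZ+\sigma_k\int_0^t\dot Z(P_k-I)$ gives
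\[
P_k(t)=I+\sigma_kZ(t)+\sigma_k^2\int_0^t\dot ZZ+O(s^3),
\]
uniformly in $t$. In particular the solution is $W+ZW\Sigma+O(s^2)$, so $\partial_sZ|_{s=0}=Y$. By dominated convergence,
\[
\Phi(W+sN)=W+Z(\infty)W\Sigma-s^2J_W(H)W\Sigma^2+o(s^2).
\]
This is a curve in $\M$ with initial velocity $\Pi N=0$. Its acceleration is therefore tangent, and claim 1 follows. Claim 2 follows by integrating the derivative of $Y^2$.

If an orthogonal $O$ commutes with $G$, then $J_W(OHO^\top)=OJ_W(H)O^\top$. Since $J_W$ is quadratic in $H$, the matrix $\E J_W(H)$ in claim 3 commutes with all diagonal sign matrices. It is thus diagonal, and claim 2 identifies it.
\end{proof}

\section{The Drift of the Spectral Loss}\label{app:drift}

\subsection{Minimizers and gradient noise}

\begin{lemma}\label{lem:basin}
The minimizers of $\ell$ are the points of $\M$, and the Hessian is positive definite normal to $\M$. The basin has full measure.
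\end{lemma}

\begin{proof}
With $P=W\Sigma W^\top+W^\circ\Gamma W^{\circ\top}$,
\[
\ell=|P-I|^2+2\Tr(W^\circ\Gamma W^{\circ\top}),\qquad \nabla\ell=4\big[(P-I)W\Sigma,\ PW^\circ\Gamma\big].
\]
The map $W\mapsto W\Sigma W^\top$ is a submersion on $\M$, which gives the first two claims. The normal space consists of the matrices $[HW\Sigma,\,*\,]$ with $H$ symmetric.

At a critical point, $\Tr(PW^\circ\Gamma W^{\circ\top})=0$, so $W^\circ=0$, and then $P^2=P$. If $P\ne I$, choose nonzero $v,y$ with $Pv=0$ and $W\Sigma y=0$. The perturbation $W+svy^\top$ lowers $\ell$ at second order. Now apply (F2).
\end{proof}

\begin{lemma}\label{lem:noise}
On bounded sets of parameters,
\begin{gather*}
g=\nabla\ell+\eta\eps(\bar g_0+\eta\eps\bar g_1)+N+R_1+R_2,\qquad
N=\frac4B\sum_aU(z_az_a^\top-I)U^\top\,W\Sigma,
\end{gather*}
with the following properties.
\begin{enumerate}
\item The fields $\bar g_0,\bar g_1$ are polynomial in $\Theta$, and their $k$th columns are $O(|w_k|)$ for $k\le K$. On $\M$, $\Pi\bar g_0=\Pi(\bar\lambda W+4W\Sigma\diag(\bar\alpha))$.
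\item The terms $N,R_1,R_2$ are centered, and $R_2$ is uncorrelated with $N$ and $R_1$. For every $q$,
\[
\|N\|_q\le C\sqrt\eps,\qquad\|R_1\|_q\le C\sqrt\eps\,(\delta+\sqrt{\eta\eps}),\qquad\|R_2\|_q\le C\eps .
\]
\item The tensor $\mathcal C=B(B-1)\,\E R_2\otimes R_2$ is a continuous function of $(\Theta,\eta\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean of $g$ is $4[P_\alpha W\Sigma(I+\diag\alpha)-W\Sigma,\ P_\alpha W^\circ\Gamma]+\lambda\Theta$, where $P_\alpha=P+W\Sigma\diag(\alpha)W^\top$. Expanding in $\eta\eps$ gives claim 1, because $(P_\alpha-P)W\Sigma$ is normal on $\M$.

The batch gradient is a U-statistic of order two. Its Hoeffding decomposition consists of its mean, an average of $B$ independent centered terms, and a degenerate part $R_2$. The last is uncorrelated with every function of a single example. Burkholder's inequality, applied twice, gives $\|R_2\|_q\le C\eps$. Write $\zeta$ as $\sqrt{\eta\eps}$ times a fixed Gaussian vector. All the kernels are then polynomials in $\Theta$, $\sqrt{\eta\eps}$ and the data, which gives claim 3.

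If $\Theta\in\M$ and $\zeta=0$, both views have embedding $f_a=Uz_a$, and
\begin{equation}\label{eq:gradM}
\nabla\hat L=\frac2{B(B-1)}\sum_{a\ne a'}(f_af_a^\top-I)f_{a'}(x_{a'}+x_{a'}^+)^\top .
\end{equation}
Given example $a'$, a summand has mean zero. Given example $a$, it has mean $2(f_af_a^\top-I)W\Sigma$. So in this case the average of independent terms is exactly $N$. In general let $R_1$ be the difference. It is an average of independent centered terms of size $O(\delta+\sqrt{\eta\eps})$ in $L^q$, which completes claim 2.
\end{proof}

The leading noise $N$ is normal on $\M$. Define the \emph{drift} on $\M$ by $b=-\Pi\bar g_0+\frac B2\E\,\partial^2\Phi[N,N]$. By Lemma~\ref{lem:second}, with $f=Uz$,
\begin{equation}\label{eq:drift}
b=-\Pi\big(16\,JW\Sigma^2+\bar\lambda W+4W\Sigma\diag(\bar\alpha)\big),\qquad J=\E J_W(ff^\top-I).
\end{equation}
Here $A(P)=4(P-I)$. After rescaling time,
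\begin{equation}\label{eq:J}
J_W(H)=\int_0^\infty(GY^2+YGY)\,dt,\qquad Y=e^{-Gt}He^{-Gt}.
\end{equation}
Everything is equivariant under $\Theta\mapsto O\Theta$ for orthogonal $O$. The quotient of $\M$ by this action is the Grassmannian of row spaces of $W$, in which each $\M_S$ is one point.

\subsection{A function that decreases along the drift}

From now on assume the hypotheses of Theorem~\ref{thm:score} or~\ref{thm:general}, and let $S^*$ be the set claimed there. Put
\[
F=\sum_k\pi_k|u_k|^2,\qquad
\pi_k=\begin{cases}4\bar\alpha_k+\bar\lambda/\sigma_k+8d\sigma_k&\text{for Theorem~\ref{thm:score}},\\-1/\sigma_k&\text{for Theorem~\ref{thm:general}}.\end{cases}
\]
The $\pi_k$ are distinct, so $F=\Tr(U\diag(\pi)U^\top)$ is the standard Morse function on the Grassmannian. Its critical points are the $\M_S$, and its minimum is at $\M_{S^*}$. In any Riemannian metric, its gradient norm is comparable to the distance from the critical points.

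\begin{lemma}\label{lem:descent}
On $\M$ we have $\partial F[b]\le-c\min_S\dist(W,\M_S)^2$.
\end{lemma}

\begin{proof}
If $z$ is spherical, then $D(U)=dI$, and Lemma~\ref{lem:second}(3) gives $J=\frac d2I$. By \eqref{eq:drift}, $b=-\frac12\Pi\nabla F$, and the claim follows.

In Theorem~\ref{thm:general}, $F=-|W|^2$. We have $\Pi W=W-G^{-1}W\Sigma$, since this matrix is tangent and $G^{-1}W\Sigma$ is normal. Hence
\[
\partial F[b]=-32\Tr(G^{-1}JG'),\qquad G'=W\Sigma^3W^\top-G^2=U\Sigma(I-U^\top U)\Sigma U^\top\succeq0 .
\]
Up to a constant, $\Tr G'$ is the squared gradient norm of the Morse function $\Tr(U\Sigma U^\top)$ in the usual metric. By compactness it suffices to prove that $y^\top G^{-1}Jy>0$ for every unit vector $y$. By \eqref{eq:J}, $J$ is unchanged when $\Sigma$ is rescaled. We may thus assume $\sigma_K=1$, so that $I\preceq G\preceq\chi I$. We will use that, for symmetric $Q$,
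\begin{equation}\label{eq:lyap}
GQ+QG\preceq I\quad\Longrightarrow\quad Q=\int_0^\infty e^{-Gt}(GQ+QG)e^{-Gt}dt\preceq\tfrac12G^{-1}.
\end{equation}

\emph{Case (i).} Take $H=ff^\top-I$ in \eqref{eq:J}. Put $Q=\E\int Y^2$ and $Q'=\E\int YGY$, both positive semidefinite. Then $J=GQ+Q'$ and $D=GQ+QG+2Q'$. So $J=\frac12D+\frac12(GQ-QG)$, and $Q\preceq\frac12d_+I$ by \eqref{eq:lyap}. Replacing $G$ by $G-\frac{1+\chi}2I$ in the commutator shows that $\|J\|_{\rm op}\le d_+(1+\chi)/4$. Also $\frac{2\chi}{1+\chi}G^{-1}$ differs from $I$ by at most $\frac{\chi-1}{\chi+1}$ in operator norm. Therefore
\[
\frac{2\chi}{1+\chi}\,y^\top G^{-1}Jy\ge\frac{d_-}2-\frac{(\chi-1)d_+}4>0 .
\]

\emph{Case (ii).} Let $\kappa_k=\E z_k^4-3$. For symmetric $H$,
\[
\Var(f^\top Hf)=2|H|^2+\sum_k\kappa_k(u_k^\top Hu_k)^2 .
\]
The first term is the Gaussian value. Since $J_W$ is quadratic, $J=\frac{p+1}2I+\sum_k\kappa_kJ_W(u_ku_k^\top)$. Let $Y_k$ correspond to $H=u_ku_k^\top$ in \eqref{eq:J}, and now put $Q=\sum_k\int Y_k^2$ and $Q'=\sum_k\int Y_kGY_k$. Then
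\[
GQ+QG+2Q'=\sum_k|u_k|^2u_ku_k^\top\preceq I .
\]
Thus $Q\preceq\frac12G^{-1}$ and $Q'\preceq\chi Q\preceq\frac\chi2G^{-1}$. By Cauchy--Schwarz,
\begin{align*}
\sum_k\big|y^\top G^{-1}J_W(u_ku_k^\top)y\big|&\le y^\top Qy+\big(y^\top G^{-1}Q'G^{-1}y\big)^{1/2}\big(y^\top Q'y\big)^{1/2}\\
&\le\tfrac12(1+\chi)\,y^\top G^{-1}y .
\end{align*}
So $y^\top G^{-1}Jy\ge\frac12\big(p+1-\kappa(1+\chi)\big)y^\top G^{-1}y>0$.
\end{proof}

\subsection{Every other feature set is unstable}

Near $\M_S$, the matrix $X=W_S^{-1}W_{S^c}$ is a chart on the Grassmannian. Its entries are indexed by $i\in S$ and $k\notin S$. Let $E_S=\{\Theta:W_{S^c}=0\}$. Gradient flow preserves this subspace, so $\Phi$ maps its points in the basin into $\M_S$.

\begin{lemma}\label{lem:saddle}
For each $S\ne S^*$ there are $i\in S$ and $k\notin S$ with two properties. First, $\partial X_{ik}[b]=\beta_{ik}X_{ik}+O(|X|^2)$ with $\beta_{ik}>0$. Second, on $\M_S$ and at $\eta\eps=0$, the linear functional $\partial(X_{ik}\circ\Phi)$ has positive variance under $\mathcal C$.
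\end{lemma}

\begin{proof}
By equivariance we work at the point $W_S=\Sigma_S^{-1/2}$, where $f=z_S$ and $G=\Sigma_S$. By sign symmetry and Lemma~\ref{lem:second}(3), $J=\frac12D$ is diagonal there. Everywhere on $\M$, column $k$ of \eqref{eq:drift} is
\[
-\big(\sigma_kH+16\sigma_k^2J+(\bar\lambda+4\sigma_k\bar\alpha_k)I\big)w_k,
\]
where $H=H(W)$ is the unique symmetric matrix that makes $b$ tangent. At our point, the diagonal matrix with $H_{ii}=-(8D_{ii}\sigma_i+\bar\lambda/\sigma_i+4\bar\alpha_i)$ gives $b=0$, so it is this matrix. The stated expansion follows for every pair $(i,k)$, with
\begin{equation}\label{eq:beta}
\beta_{ik}=\sigma_k\Big(8D_{ii}(\sigma_i-\sigma_k)+\bar\lambda(\sigma_i^{-1}-\sigma_k^{-1})+4(\bar\alpha_i-\bar\alpha_k)\Big).
\end{equation}
This formula uses only Assumption~\ref{ass}. In both theorems, it is positive whenever $i\in S\setminus S^*$ and $k\in S^*\setminus S$.

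The function $X\circ\Phi$ vanishes on $E_S$, and matrices supported on the columns $S^c$ are tangent to $\M$ at our point. Hence $\partial(X_{ik}\circ\Phi)[y]=\sqrt{\sigma_i}\,y_{ik}$. By \eqref{eq:gradM}, its value on $R_2$ is the average over $a\ne a'$ of
\[
4\sqrt{\sigma_i\sigma_k}\sum_{j\in S}(z_{a,i}z_{a,j}-1_{i=j})\,z_{a',j}z_{a',k}.
\]
Terms for distinct ordered pairs are uncorrelated. For a pair and its reversal, this follows by changing the sign of $z_{a',k}$. The variance under $\mathcal C$ is therefore
\[
16\sigma_i\sigma_k\sum_{j\in S}\Var(z_iz_j)\,\E z_j^2z_k^2 .
\]
There is $k^*\in S^*$ with $\E z_j^2z_{k^*}^2>0$ for all $j$. Any element works for spherical $z$, and $k^*=K$ works in Theorem~\ref{thm:general}. Choose any $i\in S\setminus S^*$. If $k^*\notin S$, take $k=k^*$ and use $\sum_{j\in S}\Var(z_iz_j)=D_{ii}>0$. Otherwise take any $k\in S^*\setminus S$; the term $j=k^*$ is then positive.
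\end{proof}

\section{Proof of Theorems~\ref{thm:score} and~\ref{thm:general}}\label{app:proof}

We construct a function that decreases in expectation under one step of SGD. At an unstable equilibrium the available decrease is only of order $\eta^2\eps^2$, which is smaller than a generic Taylor error. We keep the errors below this level by using that the main terms of the update multiply each column by a matrix.

\subsection{The test function}

Start with $F-\min F$. In the chart around each $\M_S$ with $S\ne S^*$, subtract
\[
\Lambda\,\psi(\log|X|)\,X_{ik}^2,
\]
where $(i,k)$ is given by Lemma~\ref{lem:saddle}. The smooth cutoff $\psi:\R\to[0,1]$ equals $1$ near $-\infty$, vanishes above $\log\iota$, and has $|\psi'|\le\iota$. Call the result $F_1$.

First choose $\Lambda$ so large that $\partial^2(F_1\circ\Phi)[\mathcal C]<0$ on each of these $\M_S$, at $\eta\eps=0$. Lemma~\ref{lem:saddle} makes this possible, and the choice does not depend on $\iota$. Since $\beta_{ik}>0$, the modification raises the derivative along $b$ by at most $C\Lambda\iota|X|^2$. Now choose $\iota$ so small that Lemma~\ref{lem:descent} holds for $F_1$ and that $F_1>0$ outside $\M_{S^*}$. Define
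\[
V=(F_1\circ\Phi)^2 .
\]
Let $j_S=4$ for $S=S^*$ and $j_S=2$ otherwise. Let $r_S=|W_{S^c}|$. Then $V-V(\M_S)=O(r_S^{j_S})$ on compact subsets of the basin. On $\M$,
\begin{equation}\label{eq:Vb}
\partial V[b]\le-c\prod_Sr_S^{j_S},\qquad\text{and}\qquad\partial^2V[\mathcal C]<0\ \text{ on }\M_S\text{ for }S\neq S^*\text{ and small }\eta\eps.
\end{equation}
Finally, define the weight
\[
\omega=\prod_S\varrho_S^{j_S},\qquad\varrho_S=r_S+\sqrt\eps .
\]
Near $\M$ the singular values of $W$ are bounded below, so at most one $r_S$ is small. Thus $\omega\asymp\varrho_S^{j_S}$ for the $S$ that minimizes $r_S$.

\subsection{One step of SGD}

\begin{lemma}\label{lem:step}
Let $\rho$, and then $\eta$ and $\eps$, be small enough. For $\Theta\in\mathcal T$, let $\Theta'=\Theta+\Delta$ with $\Delta=-\eta g$. With $\mathcal V=V+\eta^{1/4}\omega\ell$,
\begin{align}
\E\,\ell(\Theta')&\le(1-c\eta)\ell(\Theta)+C\eta^2\eps,\label{eq:ell}\\
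\E\big[\mathcal V(\Theta')1_{\Theta'\in\mathcal T}\big]&\le\mathcal V(\Theta)-c\eta^2\eps\,\omega(\Theta)+C\eta^2\eps^3.\label{eq:main}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the size of the step.} For each $S$ define the norm $|y|_S=|y|+|y_{S^c}|/\varrho_S$, where $\varrho_S$ is evaluated at $\Theta$. The columns in $S^c$ of $\nabla\ell$, $\bar g_0$, $\bar g_1$ and $N$ carry a factor $r_S$. For $R_1$ and $R_2$ we use $\varrho_S\ge\sqrt\eps$. By Lemma~\ref{lem:noise}, in every $L^q$,
\begin{equation}\label{eq:sizes}
|\nabla\ell|_S\le C\delta,\quad|\bar g_0|_S+|\bar g_1|_S\le C,\quad|N|_S+|R_2|_S\le C\sqrt\eps,\quad|R_1|_S\le C(\delta+\sqrt{\eta\eps}).
\end{equation}
Hence $|\Delta|_S\le C\eta(\delta+\sqrt\eps)$ in every $L^q$.

\emph{Step 2: the loss.} Expanding the polynomial $\ell$ gives
\[
\E\ell(\Theta')\le\ell-\eta|\nabla\ell|^2+C\eta^2(\delta^2+\eps),
\]
which implies \eqref{eq:ell}. Also $\|\ell(\Theta')\|_2\le C(\ell+\eta^2\eps)$. Since $\varrho_S(\Theta')\le\varrho_S(1+|\Delta|_S)$, the positive part of $\omega(\Theta')/\omega-1$ has $L^2$ norm at most $C\eta(\rho+\sqrt\eps)$. For small $\rho$ and $\eps$, Cauchy--Schwarz gives
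\begin{equation}\label{eq:omegaell}
\E\,\omega(\Theta')\ell(\Theta')\le\omega\ell-c\eta\,\omega\delta^2+C\eta^2\eps\,\omega .
\end{equation}

\emph{Step 3: Taylor expansion of $V$.} Let $S$ minimize $r_S$. The function $V-V(\M_S)$ vanishes to order $j_S$ on the subspace $E_S$. So a derivative of $V$ with $n$ directions in the columns $S^c$, and any others in $E_S$, is $O(r_S^{\max(j_S-n,0)})$. Fix $c_0>0$ such that the closed $c_0$-neighborhood of $\mathcal T$ lies in the basin. If $|\Delta|\le c_0$, then at every point of the segment from $\Theta$ to $\Theta'$,
\begin{equation}\label{eq:deriv}
|\partial^nV[y_1,\dots,y_n]|\le C\omega\,(1+|\Delta|_S)^4\,|y_1|_S\cdots|y_n|_S\qquad(n=1,2,3).
\end{equation}
At $\Theta$ itself this holds without the factor containing $\Delta$. On the event $|\Delta|\le c_0$ we drop the indicator, since $V\ge0$. The third-order remainder then has expectation at most $C\omega\eta^3(\delta+\sqrt\eps)^3$.

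On the event $|\Delta|>c_0$ we have $|\Delta-\E\Delta|>c_0/2$. There, both $V(\Theta')1_{\Theta'\in\mathcal T}$ and the quadratic Taylor polynomial are bounded by $C|\Delta-\E\Delta|^6$. This event contributes $O(\eta^6\eps^3)$.

In the Taylor polynomial, $\partial V[\nabla\ell]=0$, and $R_2$ is uncorrelated with the other terms. By \eqref{eq:sizes} and \eqref{eq:deriv}, the terms containing $\bar g_1$ or $R_1$, together with $\partial^2V[\E\Delta,\E\Delta]$, are at most
\[
C\omega\eta^2\big(\delta^2+\eta\eps+\sqrt\eps(\delta+\sqrt{\eta\eps})\big).
\]
Using $\sqrt\eps\,\delta\le\eta^{1/2}\eps+\eta^{-1/2}\delta^2$, we obtain
\begin{equation}\label{eq:taylor}
\begin{split}
\E\big[V(\Theta')1_{\Theta'\in\mathcal T}\big]-V\le{}&\eta^2\eps\Big(\mathcal G+\frac{\eps}{2(1-\eps)}\partial^2V[\mathcal C]\Big)\\
&+C\omega\big(\eta^{3/2}\delta^2+\eta^{5/2}\eps\big)+C\eta^6\eps^3,
\end{split}
\end{equation}
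where $\mathcal G=-\partial V[\bar g_0]+\frac B2\E\,\partial^2V[N,N]$.

\emph{Step 4: the main term.} The function $\mathcal G$ is smooth and does not depend on $\eta$ or $B$. On $\M$ it equals $\partial V[b]$, because $\partial\Phi[N]=0$ there. We claim that $\mathcal G\le-c\prod_Sr_S^{j_S}$ on $\mathcal T$ if $\rho$ is small.

The columns in $S^c$ of $\bar g_0$ and $\sqrt BN$ are $O(r_S)$, so $\mathcal G=O(r_S^{j_S})$. Near $\M_S$, Taylor's formula therefore writes $\mathcal G(\Theta)$ as a homogeneous form of degree $j_S$ in $W_{S^c}$, with coefficients continuous in $\Theta$. At a point of $\M_S$, every direction supported on the columns $S^c$ is tangent to $\M$. By \eqref{eq:Vb} the form is negative definite at that point, and hence in a neighborhood. Away from the sets $\M_S$, the claim follows from \eqref{eq:Vb} by continuity.

Now consider the bracket multiplying $\eta^2\eps$ in \eqref{eq:taylor}.
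\begin{itemize}
\item Near $\M_S$ with $S\ne S^*$, it is at most $-c(r_S^2+\eps)$, by \eqref{eq:Vb} and continuity of $\mathcal C$.
\item Near $\M_{S^*}$ we have $\partial^2V=O(r_{S^*}^2)$. So it is at most $-cr_{S^*}^4+C\eps r_{S^*}^2\le-c'\varrho_{S^*}^4+C'\eps^2$.
\item Elsewhere it is at most $-c+C\eps$.
\end{itemize}
In every case the bracket is at most $-c\omega+C\eps^2$. Add $\eta^{1/4}$ times \eqref{eq:omegaell} to \eqref{eq:taylor}. For small $\eta$, the term $-c\eta^{5/4}\omega\delta^2$ absorbs $C\eta^{3/2}\omega\delta^2$, and $-c\eta^2\eps\omega$ absorbs $C\eta^{9/4}\eps\omega$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Convergence rates}

Apply Lemma~\ref{lem:stay} with $\mathcal D=\M$ and $q=2m+2$. For $T\le(B/\eta)^m$ it gives $\Pr(t_e\le T)\le C\eps$. Write $\E_t$ for expectation restricted to the event $t<t_e$.

On $\mathcal T$ we have $\err_{S^*}\le C(\sqrt V+\ell)$, because $F_1$ has a nondegenerate minimum and $|\Phi(\Theta)-\Theta|\le C\delta$. We also have
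\[
\mathcal V+\sqrt V\le C\omega/\eps .
\]
Indeed, near $\M_{S^*}$ we have $\sqrt V\le Cr_{S^*}^2\le C\varrho_{S^*}^4/\eps$, and elsewhere $\omega\ge c\eps$.

Iterating \eqref{eq:ell} and \eqref{eq:main} now gives, for $t\ge t_0$,
\[
\E_t\ell(\Theta_t)\le C\big(e^{-c\eta(t-t_0)}+\eta\eps\big),\qquad
\E_t\mathcal V(\Theta_t)\le C\big(e^{-c\eta^2\eps^2(t-t_0)}+\eps\big).
\]
Since $t_0=O(1/\eta)$ and $\err_{S^*}\le1$, Jensen's inequality yields the first bound in Definition~\ref{def:select}. Summing \eqref{eq:main} instead gives
\[
\sum_{t_0\le t<T}\E_t\sqrt{V(\Theta_t)}\le\frac C\eps\sum_{t_0\le t<T}\E_t\,\omega(\Theta_t)\le\frac{C}{\eta^2\eps^2}+CT\eps .
\]
The terms $\E_t\ell$, the first $t_0$ steps and the event $t_e\le T$ add at most $C(1/\eta+T\eps)$. This proves the second bound.\qed

\section{Proof of Theorem~\ref{thm:nce}}\label{app:nce}

\subsection{The gradient noise of InfoNCE}

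Let $\mu_0$ be the uniform measure on the unit sphere of $\R^p$. Let $\mathcal K$ be the integral operator with kernel proportional to $e^{h^\top h'/\tau}$, normalized so that $\mathcal K\mu_0=1$. For a probability measure $\mu$, put
\[
\mathcal F(\mu)=\int\log(\mathcal K\mu)\,d\mu,\qquad\varphi_\mu=\log\mathcal K\mu+\mathcal K\Big(\frac\mu{\mathcal K\mu}\Big),\qquad\Psi(\mu)=\int\nabla\varphi_\mu(h)\,h^\top d\mu(h).
\]
Here $\varphi_\mu$ is the first variation of $\mathcal F$, and $\nabla$ is the spherical gradient. The number $\langle\Psi(\mu),H\rangle$ is the derivative at $s=0$ of $\mathcal F$ when $\mu$ is transported by $h\mapsto e^{sH}h/|e^{sH}h|$. It vanishes if $H$ is antisymmetric or scalar. So $\Psi(\mu)$ is symmetric and traceless.

Up to a constant, $\hat L=\mathcal F(\hat\mu)$, where $\hat\mu$ is the empirical measure of the $h_a$. The limiting loss is $\ell=\mathcal F(\mu_W)$, where $\mu_W$ is their law. It is a smooth function of $P=W\Sigma W^\top\succ0$, invariant under scaling and orthogonal conjugation. The normal space of $\M$ consists of the matrices $HW\Sigma$ with $H$ symmetric and traceless.

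\begin{lemma}\label{lem:nce}
The Hessian of $\ell$ is positive definite normal to $\M$. We have
\[
\nabla\hat L=\Psi(\hat\mu)P^{-1}W\Sigma+R,\qquad\nabla\ell=\Psi(\mu_W)P^{-1}W\Sigma .
\]
Uniformly on compact sets of full-rank $W$, as $B\to\infty$:
\begin{enumerate}
\item $\E R=0$ and $\|R\|_3\le C\sqrt\eps(\delta+\sqrt\eps)$.
\item The matrix $\Xi=\Psi(\hat\mu)-\E\Psi(\hat\mu)$ has $\|\Xi\|_3\le C\sqrt\eps$, and $B\,\E\,\Xi\otimes\Xi$ converges to a smooth function of $W$. On $\M$ the limit is invariant under orthogonal conjugation, and $B\,\E\,\Xi^2\to2d_0I$ for some $d_0=d_0(p,\tau)>0$.
\item $|\E\Psi(\hat\mu)-\Psi(\mu_W)|=o(1)\,\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
View measures as elements of a Sobolev space of sufficiently negative order on the sphere. The kernel is smooth and bounded below. So $\Psi$ and $\mu\mapsto\varphi_\mu\in C^1$ have bounded first and second derivatives on the convex set of probability measures. As an average of independent bounded vectors in a Hilbert space, $\hat\mu-\mu_W$ is $O(\sqrt\eps)$ in every $L^q$. Hence
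\begin{equation}\label{eq:delta}
\Psi(\hat\mu)=\Psi(\mu_W)+\partial\Psi(\mu_W)[\hat\mu-\mu_W]+O_{L^q}(\eps).
\end{equation}

At $\mu_0$ the function $\varphi_{\mu_0}$ is constant, and its derivative in a direction $\dot\mu$ is $(2\mathcal K-\mathcal K^2)\dot\mu$. For symmetric traceless $H$, the function $h^\top Hh$ is a spherical harmonic of degree two, with Laplace eigenvalue $2p$. Its eigenvalue $\theta$ under $\mathcal K$ lies in $(0,1]$. Indeed $\mathcal K$ is a Markov operator, every power of $h^\top h'$ is a positive semidefinite kernel, and the second power is positive on these harmonics. Integration by parts gives
\begin{equation}\label{eq:dPsi}
\langle\partial\Psi(\mu_0)[\dot\mu],H\rangle=p(2\theta-\theta^2)\int h^\top Hh\,d\dot\mu .
\end{equation}
Together with \eqref{eq:delta} and rotation invariance, this proves claim 2. Along the curve $e^{sH}W$ through $W\in\M$ we have $\dot\mu=p\,(h^\top Hh)\mu_0$. By \eqref{eq:dPsi}, the second derivative of $\ell$ along this curve is positive for $H\ne0$. These directions complement the tangent space, which proves the claim about the Hessian.

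Let $f_a=Wx_a$. The chain rule gives $\nabla\hat L=B^{-1}\sum_a|f_a|^{-1}\nabla\varphi_{\hat\mu}(h_a)x_a^\top$. Write $x_a=\Sigma W^\top P^{-1}f_a+x_a^\perp$, where $x_a^\perp$ is a centered Gaussian vector independent of $f_a$. This yields the stated formula with
\[
R=B^{-1}\sum_a|f_a|^{-1}\nabla\varphi_{\hat\mu}(h_a)x_a^{\perp\top}.
\]
The same calculation gives $\nabla\ell$. Given the $f_a$, the matrix $R$ is a centered Gaussian. The radii $|P^{-1/2}f_a|$ are independent of the $h_a$, and their inverses have finite third moments because $p\ge4$. Finally, $\sup_h|\nabla\varphi_{\hat\mu}|$ is $O(\delta+\sqrt\eps)$ in $L^3$, by comparison with $\mu_0$. This proves claim 1.

For claim 3, realize $h_a$ as $P^{1/2}y_a/|P^{1/2}y_a|$ with $y_a$ uniform on the sphere. Then $\Psi(\hat\mu)$ is built from smooth functions and batch averages, so its first two derivatives in $P$ are bounded independently of $B$. By \eqref{eq:delta}, $\E\Psi(\hat\mu)\to\Psi(\mu_W)$ locally uniformly, and therefore in $C^1$. On $\M$ both matrices are traceless and invariant under conjugation, so both vanish. The claim follows.
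\end{proof}

\subsection{The limiting path}

On $\M$, write $W=\sqrt\nu\,U\Sigma^{-1/2}$, where $U$ is now normalized to have orthonormal rows. Put $v_\pm=\sum_k\sigma_k^{\pm1}|u_k|^2$ and $N=\Xi P^{-1}W\Sigma$. Define
\[
b=-\bar\lambda W+\lim_{B\to\infty}\frac B2\E\,\partial^2\Phi[N,N],\qquad
F=\frac{\bar\lambda}2|W|^2+\frac{d_0}{2\nu^2}|W\Sigma|^2=\frac12\Big(\bar\lambda\nu v_-+\frac{d_0v_+}\nu\Big).
\]
We claim that $b=-\grad F$ on $\M$. By Lemmas~\ref{lem:second} and~\ref{lem:nce}, $b$ equals $-\bar\lambda W-d_0\nu^{-2}W\Sigma^2$ up to a symmetric matrix times $W\Sigma$. The same is true of $-\grad F$, as one sees by substituting $\nu=\Tr(W\Sigma W^\top)/p$. So $b+\grad F=HW\Sigma$ with $H$ symmetric, and this vector is tangent.

Scale invariance implies that gradient flow preserves $|W|$. Differentiating $|\Phi(W)|^2=|W|^2$ twice along $N$ gives $\langle W,\partial^2\Phi[N,N]\rangle=|N|^2$. The two terms of $F$ are homogeneous of degrees $2$ and $-2$. Hence
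\[
\langle W,b\rangle=-\bar\lambda|W|^2+d_0\nu^{-2}|W\Sigma|^2=-\langle W,\grad F\rangle .
\]
Thus $\Tr H=0$. The vector $HW\Sigma$ is then also normal, so it is zero.

Let $\bar W$ be the gradient flow of $F$ started at $\Phi(W_0)$. Since $F$ is proper, the path stays in a compact set. Let $\mathcal D$ be a compact neighborhood of this set in $\M$, and let $T=\lfloor\bar t/(\eta^2\eps)\rfloor$. Lemma~\ref{lem:stay} applies with $q=3$, and its exceptional probability is $O(\sqrt{\eta\eps})$. Modify $\Phi$ and $\ell$ outside a neighborhood of the compact set in that lemma, so that they are smooth and compactly supported, with $\ell\ge0$.

For $W\in\mathcal T$, Taylor's formula and Lemma~\ref{lem:nce} again give \eqref{eq:ell}. Summing it shows that
\begin{equation}\label{eq:budget}
\sum_{t_0\le t<T}\E_t\big(\eta^2\eps+\eta\,\delta(W_t)^2\big)\le C .
\end{equation}
For symmetric traceless $H$ we have $|\partial\Phi[HP^{-1}W\Sigma]|\le C\delta|H|$, because the left side vanishes on $\M$. With $\Delta=-\eta g$, Lemma~\ref{lem:nce} therefore gives
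\begin{align*}
\E\,\partial\Phi[\Delta]&=-\eta^2\eps\bar\lambda\Phi(W)+O(\eta^2\eps\delta)+o(1)\,\eta\delta^2,\\
\tfrac12\E\,\partial^2\Phi[\Delta,\Delta]&=\eta^2\eps\big(b(\Phi(W))+\bar\lambda\Phi(W)+o(1)+O(\delta)\big)+O(\eta^2\delta^2),\\
\E|\partial\Phi[\Delta]|^2&\le C\eta^2(\delta^2+\eps^2),\qquad\E|\Delta|^3\le C\eta^3(\delta+\sqrt\eps)^3 .
\end{align*}
Note that $\eps\delta\le\eps^{3/2}+\sqrt\eps\,\delta^2$. Also, the squared remainder after the linear Taylor term is at most $C\min(|\Delta|^2,|\Delta|^4)\le C|\Delta|^3$. So the increment $\Delta\Phi=\Phi(W+\Delta)-\Phi(W)$ satisfies
\[
\big|\E\Delta\Phi-\eta^2\eps\,b(\Phi(W))\big|+\E|\Delta\Phi|^2=o(1)\,(\eta^2\eps+\eta\delta^2).
\]
By \eqref{eq:budget}, the accumulated drift error and the variance of the martingale part both tend to zero. By the inequalities of Doob and Gronwall, $\Phi(W_t)-\bar W(\eta^2\eps t)\to0$ in probability, uniformly over $t_0\le t\le\min(t_e,T)$. In particular $\Phi(W_t)$ stays in $\mathcal D$, so Lemma~\ref{lem:stay} gives $\Pr(t_e\le T)\to0$. Finally $\E_T\,\ell(W_T)\to0$ by \eqref{eq:ell}. Hence $W_T\to\bar W(\bar t)$ in probability.

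\subsection{The possible limits}

By (F2), $\bar W$ converges to a critical point of $F$. Since $\Phi$ is a submersion, preimages of null sets are null. So for almost every $W_0$, the Hessian of $F$ at the limit is positive semidefinite. Consider such a limit.

Stationarity in $\nu$ gives $\bar\lambda\nu^2/d_0=v_+/v_-$. Call this number $\sigma_*^2$. With $\nu$ held at this value, $F$ is a positive multiple of
\[
\sum_k\pi_k|u_k|^2,\qquad\pi_k=\sigma_k+\sigma_*^2/\sigma_k=2\sigma_*\cosh\log(\sigma_k/\sigma_*).
\]
Stationarity in $U$ says that its row space is invariant under $\diag(\pi)$. Each eigenspace of this matrix has dimension at most two.

Suppose the row space is not a coordinate subspace. Then it meets some eigenspace $\operatorname{span}(e_i,e_k)$ in the line spanned by $\sqrt s\,e_i\pm\sqrt{1-s}\,e_k$, with $0<s<1$. Vary $s$ and keep $\nu$ optimal. Along this curve $F=(\bar\lambda d_0v_+v_-)^{1/2}$. The product $v_+v_-$ is quadratic in $s$, with leading coefficient
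\[
(\sigma_i-\sigma_k)(\sigma_i^{-1}-\sigma_k^{-1})<0 .
\]
Its first derivative vanishes at the critical point, so $F$ has negative second derivative along the curve. This is a contradiction.

The limit thus lies in some $\M_S$, and $\sigma_*=\sigma_S$. Rotating $e_i$ towards $e_k$, for $i\in S$ and $k\notin S$, shows that $\pi_i\le\pi_k$. So $S$ is self-centered.

Conversely, suppose that these inequalities are strict, and take the point of $\M_S$ with optimal $\nu$. The Hessian of $F$ is positive in $\nu$ and positive definite on the Grassmannian. Its mixed terms vanish, because $v_+$ and $v_-$ are stationary at coordinate subspaces. Modulo rotations, this point is a nondegenerate local minimum, so it attracts an open subset of $\M$. The preimage of that subset under $\Phi$ is nonempty and open.\qed

\end{document}
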